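# Information About Break Dates Has an Exact Price in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval calibrated before a structural break can lose its coverage afterwards. Some breaks are announced to the day, some only roughly, and some not at all. We determine what any such announcement is worth. We judge a method by its squared error in conditional coverage, summed over time, on independent scores with an arbitrary continuous law between breaks. At miscoverage level $\alpha$, learning the law of a stretch of $n$ forecasts costs $\alpha(1-\alpha)\log n$. Each nat of uncertainty about the dates costs a further $\kappa=(1-2\alpha)/\log\frac{1-\alpha}{\alpha}$. Both constants are exact for all calendars of breaks at once, up to a doubly logarithmic term per stretch. Every distribution over calendars gives a method that pays this much, and every online method pays at least this much for some distribution. An announcement is therefore worth $\kappa$ times its mutual information with the dates. At 90% coverage and with many long stretches, the best method without the dates has 5.05 times the error of the best method with them. The same price governs the realized miss rates of reliable methods, and one method attains both bounds.

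## 1 Introduction

Conformal prediction turns past forecast errors into an interval that is meant to contain the next outcome at a stated rate. Li (2026) distinguishes two demands on such intervals. *Conformal reliability* asks that each interval cover with the stated probability, given the data behind it. *Frequency calibration* asks that the share of misses over a period come out near its target.

A structural break threatens both, and a forecaster often knows something about when one will come. A market operator may name the day of a reform, or only the quarter. A central bank publishes all its meeting dates, but only some meetings change anything. An announced change may also be cancelled.

Li (2026) treats exact announcements. That paper restarts split conformal prediction at each date and proves that no method told the dates has a better rate. Its proved comparison with methods that lack the dates covers only adaptive conformal inference (ACI; Gibbs and Candès, 2021) at a fixed step. In its experiments, restarting at every central bank decision is less reliable than ignoring the dates. For unknown dates, Liang et al. (2026a) find the minimax cumulative error up to logarithmic factors. These results do not say how much a date is worth against the best method that lacks it, or how to use a date that may be wrong.

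We answer both questions, with exact leading constants, for squared gaps.

1. **An aggregation inequality for conditional coverage.** In Sections 2 and 3 we combine any finite family of models into one threshold. Its total squared coverage error is at most that of each model plus $\kappa$ times the model's code length, on every process.
2. **All attainable risks.** In Section 3 we show that a method can have risk $\alpha(1-\alpha)\sum_k\log n_k+\kappa\log(1/w(\pi))$ on every calendar $\pi$ with cell lengths $n_k$, for any distribution $w$. Up to a lower order term, no method improves on this family.
3. **The same price for miss rates.** We prove there that the squared frequency gaps of a reliable method obey the same law without the learning term. One method meets both bounds, the second on every sequence.
4. **The value of any announcement.** In Section 4 we price exact, misdated, scheduled and absent announcements by one formula.

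## 2 Problem setup

As in Li (2026), the forecaster is frozen, so a stream is a sequence of scores $s_1,\dots,s_T\ge0$, the absolute forecast errors. Before $s_t$ arrives, a *method* picks a half width $\hat q_t\in[-\infty,\infty]$ from the past scores and an independent random seed. A negative threshold gives the empty interval. Fix $\alpha\in(0,1)$ and write

$$
e_t=\mathbf 1\{s_t>\hat q_t\}-\alpha,\qquad x_t=\mathbb E[e_t\mid\text{past scores, seed}].
$$

Thus $x_t$ is the excess miss probability of the interval in force. Put

$$
\theta=1-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad \kappa=\frac{1-2\alpha}{\log\{(1-\alpha)/\alpha\}},
$$

with $\kappa=1/2$ at $\alpha=1/2$. Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ depend only on $\alpha$.

Informally, a calendar lists the dates at which the law of the scores is allowed to change.

**Definition 1 (Calendar).** A calendar $\pi$ with $K$ cells is a list of integers $0=\tau_0<\tau_1<\dots<\tau_K=T$. Its dates are $\tau_1,\dots,\tau_{K-1}$, and its cell $k$ is $(\tau_{k-1},\tau_k]$, of length $n_k$. A stream *follows* $\pi$ if its scores are independent and those of cell $k$ share a continuous distribution function $F_k$. The $F_k$ are arbitrary and may coincide. We write

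$$
L(\pi)=\sum_{k=1}^K\log n_k,\qquad \Lambda_K=\log\frac{16T}{K},\qquad \varepsilon_K=K\log\Lambda_K .
$$

Concavity gives $L(\pi)\le K\Lambda_K$. Our leading terms have size up to $K\Lambda_K$, and $\varepsilon_K$ is the size of every remainder. The factor 16 keeps $\log\Lambda_K$ above one.

Intuitively, each risk below adds up the squares of one of Li's two gaps. On a stream that follows $\pi$ we have $x_t=\theta-F_k(\hat q_t)$ in cell $k$, and Li's reliability gap is $\mathbb E|x_t|$. The frequency gap of the first $m$ forecasts of cell $k$ is $G_{k,m}=|m^{-1}\sum_{j\le m}e_{\tau_{k-1}+j}|$.

**Definition 2 (Two risks).** The *reliability risk* and the *frequency risk* of a method on $\pi$ are

$$
R(\pi)=\sup\ \mathbb E\sum_{t=1}^T x_t^2,\qquad Q(\pi)=\sup\ \mathbb E\,X(\pi),\qquad\text{where}\quad X(\pi)=\sum_{k=1}^K\max_{1\le m\le n_k}m\,G_{k,m}^2 .
$$

Both suprema run over the streams that follow $\pi$.

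The mean of $x_t^2$ is the criterion of Liang et al. (2026b). The quantile restarted at the dates of $\pi$ has $R(\pi)=\sigma^2L(\pi)+O(K)$, by the beta law of uniform order statistics.

**Announcements.** A method is never told the true calendar. An announcement lets the user choose which method to run. To price every announcement, we therefore describe all the functions $\pi\mapsto R(\pi)$ that a method can attain.

### 2.1 The method

The method consults experts. Each expert states the excess miss probability that it expects at every possible threshold, and it gains weight when the outcome bears out its claim. The threshold is placed where neither outcome can raise the total weight.

> **Algorithm 1 (Balanced aggregation).**
> Take finitely many experts with initial weights $W_i=w_i>0$, where $\sum_iw_i\le1$. For $t=1,\dots,T$:
>
> 1. Each expert states, from the past, a continuous function $y_{t,i}\colon[-\infty,\infty]\to[-1,1]$.
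> 2. Form $V(q,e)=\sum_iW_i\exp\{(2y_{t,i}(q)e-y_{t,i}(q)^2)/\kappa\}$ and $D(q)=V(q,1-\alpha)-V(q,-\alpha)$.
> 3. Let $\hat q_t$ be the smallest zero of $D$. If there is none, take $\hat q_t=+\infty$ when $D>0$ and $\hat q_t=-\infty$ when $D<0$.
> 4. Observe $s_t$ and multiply each $W_i$ by $\exp\{(2y_{t,i}(\hat q_t)e_t-y_{t,i}(\hat q_t)^2)/\kappa\}$.

We call $2y_{t,i}(\hat q_t)e_t-y_{t,i}(\hat q_t)^2$ the expert's *gain* at time $t$.

The user supplies a distribution $w$ over calendars. Let $w_0$ be the distribution that draws cell lengths independently with probabilities $1/(n(n+1))$ and cuts the last cell at $T$. Put $\tilde w=(w+w_0)/4$. Each calendar $\pi$ contributes two kinds of expert.

**The estimator.** This expert has weight $\tilde w(\pi)$ and claims $\theta-\tilde F(q)$. Here $\widehat F$ is the empirical distribution function of the completed scores in the current cell of $\pi$. The function $\tilde F$ joins $(-1,0)$ and the points $(s,\widehat F(s))$ at those scores by straight lines, and is constant beyond them. At a cell's first forecast the claim is zero.

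**The auditors.** An auditor fixes a sign and two integers $0\le a,j\le T^2$ for each cell. In that cell it claims the constant $\pm e^{-a/(j+1)}$ until its total gain in the cell is at least $j$, and zero from then on. Its weight is $\tilde w(\pi)$ times one factor $1/\{2(a+1)(a+2)(j+1)(j+2)\}$ per cell.

All these weights sum to at most one. Suppose that the chance of a break under $w$ depends only on the time and the last date. Experts that agree on their current cell can then be merged, separately for $w$ and $w_0$, which leaves polynomially many weights to store.

## 3 The exact price

This section bounds both risks of Algorithm 1 and then shows that no method does better. The proofs are in Appendix A.

Intuitively, an expert who knows that the interval is miscalibrated gains weight in proportion to the squared error. The total weight cannot grow, so the squared errors that any expert can detect have a bounded sum.

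**Theorem 1 (Aggregation for conditional coverage).** *On every score sequence, Algorithm 1 satisfies, for every expert $i$,*

$$
\sum_{t=1}^T\bigl(2y_{t,i}(\hat q_t)e_t-y_{t,i}(\hat q_t)^2\bigr)\le\kappa\log\frac1{w_i}.\tag{1}
$$

*Hence on every score process, under any dependence and any drift,*

$$
\mathbb E\sum_{t=1}^Tx_t^2\le\mathbb E\sum_{t=1}^T\bigl(y_{t,i}(\hat q_t)-x_t\bigr)^2+\kappa\log\frac1{w_i}.\tag{2}
$$

For example, suppose one of $N$ equally weighted continuous models gives the true conditional law of the scores. Then the expected total squared coverage error is at most $\kappa\log N$, however long the stream is.

Intuitively, the estimator of the true calendar has squared error about $\sigma^2/m$ near the quantile after $m$ scores. These errors sum to $\sigma^2\log n_k$ over a cell.

**Theorem 2 (Risks that can be attained).** *Let $w$ be any distribution over calendars, and run Algorithm 1 with the experts of Section 2.1. For every $K$ and every calendar $\pi$ with $K$ cells,*

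$$
R(\pi)\le\sigma^2L(\pi)+\kappa\log\frac1{w(\pi)}+C\varepsilon_K .\tag{3}
$$

*On every score sequence,*

$$
X(\pi)\le\kappa\log\frac1{w(\pi)}+C\varepsilon_K ,\tag{4}
$$

*so $Q(\pi)$ obeys the same bound. Both risks are at most $CK\Lambda_K$ whatever $w$ is.*

Intuitively, a method cannot follow a break until the evidence outweighs its surprise at the date. If the old quantile now misses with probability $p$, each forecast costs $(p-\alpha)^2$ and may bring as little as $\mathrm{kl}(p,\alpha)$ nats of evidence, where $\mathrm{kl}$ is the Bernoulli divergence. The supremum of their ratio is $\kappa$, reached at $p=1-\alpha$ when $\alpha\ne1/2$.

**Theorem 3 (No method does better).** *For every method there are distributions $w$ and $w'$ over calendars such that, for every $K$ and every calendar $\pi$ with $K$ cells,*

$$
R(\pi)\ge\sigma^2L(\pi)+\kappa\log\frac1{w(\pi)}-C\varepsilon_K ,\tag{5}
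$$

$$
Q(\pi)\ge\kappa\log\frac1{w'(\pi)}-C\varepsilon_K-\frac{C\,R(\pi)}{\Lambda_K^3}.\tag{6}
$$

The theorem puts no condition on the number of breaks or their spacing. Run with $(w+w')/2$, Algorithm 1 matches the given method's reliability risk on every calendar at once, up to $O(\varepsilon_K)$.

Inequality (6) needs some term in $R$, because ACI keeps $X(\pi)$ of order $K$ on bounded scores without any dates. Call a method *reliable* if $R(\pi)\le C_0K\Lambda_K^3$ on every calendar, where $C_0$ is the constant in the last sentence of Theorem 2. For a reliable method the last term of (6) is $O(\varepsilon_K)$, and Algorithm 1 matches its frequency risk as well.

## 4 What an announcement is worth

Intuitively, an announcement shortens the description of the true calendar, and each nat it saves lowers the risk by $\kappa$.

**Corollary 1 (Value of a noisy announcement).** *Let the calendar $\pi$ and a discrete announcement $A$ have any joint law, and let the user choose the method after seeing $A$. The infimum of $\mathbb E R(\pi)$ is*

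$$
\sigma^2\,\mathbb EL(\pi)+\kappa\,H(\pi\mid A)+O(\mathbb E\varepsilon_K).
$$

*Seeing $A$ therefore lowers this infimum by $\kappa\,I(\pi;A)+O(\mathbb E\varepsilon_K)$, where $H$ is entropy and $I$ is mutual information.*

An announcement may instead rule calendars out without assigning probabilities to the rest.

**Corollary 2 (Minimax risk under any announcement).** *For every nonempty set $\mathcal S$ of calendars with $K$ cells,*

$$
\inf_{\text{methods}}\ \max_{\pi\in\mathcal S}R(\pi)=\kappa\log\sum_{\pi\in\mathcal S}\ \prod_{k=1}^Kn_k^{\sigma^2/\kappa}+O(\varepsilon_K).
$$

*Both corollaries also hold for $Q$ over reliable methods, with $\sigma^2$ replaced by zero.*

**Table 1.** Minimax risks for $K$ cells of mean length $n=T/K$, each up to $O(\varepsilon_K)$. We take $K$ and $J\ge K$ to divide $T$. The last column is over reliable methods.

| announcement | reliability risk | frequency risk |
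|---|---|---|
| the exact dates $\tau_k=kn$ | $K\sigma^2\log n$ | $0$ |
| $\tau_k\in[kn,kn+d)$, with $1\le d\le n/2$ | $K\sigma^2\log n+(K-1)\kappa\log d$ | $(K-1)\kappa\log d$ |
| every date is a multiple of $T/J$ | $K\sigma^2\log n+(K-1)\kappa\log(J/K)$ | $(K-1)\kappa\log(J/K)$ |
| none | $K\sigma^2\log n+(K-1)\kappa\log n$ | $(K-1)\kappa\log n$ |

**Exact dates are worth a factor of five at 90% coverage.** As $K$ and $n$ grow, the reliability risks of the last and first rows have ratio tending to $1+\kappa/\sigma^2$. This is 3 at $\alpha=0.5$, 5.05 at $\alpha=0.1$, 7.43 at $\alpha=0.05$ and 22.5 at $\alpha=0.01$. The method need not know $K$, since mixing over $K$ with weights $2^{-K}$ costs $O(K)$.

**A schedule does not call for a restart at every date.** Restarting at every scheduled date pays for learning $J$ cells. The third row pays for the $K$ real cells and for naming their dates.

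**Doubting an announcement is almost free.** Let $w$ treat each announced date as real with probability one half. This adds $\kappa\log2$ per date to (3). A date at which nothing changes then adds no learning term, because (3) applies to the calendar that omits it.

## 5 Related work

**Online conformal prediction.** ACI and its decaying step form control the long run miss rate (Gibbs and Candès, 2021; Angelopoulos et al., 2024). Li (2026) asks whether one method can attain the best rate for each criterion. Gui et al. (2026) and Liang et al. (2026b) find the tradeoff for independent and identically distributed scores. A miss rate guaranteed at all times with an exponent better than one half forces a slower reliability rate. Bound (4) has exponent one half. Liang et al. (2026a) treat unknown change points and drift for the absolute gap, up to logarithmic factors. We give exact constants for the squared gap, on every calendar and under every partial announcement.

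**Unknown change points.** The closest result is in universal coding. A piecewise constant parametric source costs $\frac12\log n$ per parameter and $\log n$ per transition (Merhav, 1993), and mixtures over transition paths attain this (Willems, 1996; Shamir and Merhav, 1999). Our laws are nonparametric and our loss is not observed. The two kinds of information also carry different prices here, $2\sigma^2$ and $\kappa$ per nat, so the coding ratio of three appears only at the median. Gafni et al. (2026) give nearly minimax rates for learning under multiple change points, and Pasteris et al. (2024) give order optimal convex regret on all segmentations at once. Our converse adapts the change of measure behind detection delay bounds (Lorden, 1971; Lai, 1998). Corollary 1 parallels the value of side information in Kelly (1956).

**Aggregation.** Algorithm 1 uses exponential weights for the Brier score (Vovk, 1998) in the manner of defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). Bastani et al. (2022) also place a conformal threshold at a sign change. The constant $\kappa$ comes from Kearns and Saul (1998), and its form as a ratio to the divergence from Ordentlich and Weinberger (2005). It replaces the usual Brier constant $1/2$ because moving the threshold lets the forecast probability stay at $\alpha$.

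## 6 Limitations and broader impacts

We square both gaps. Bound (3) controls the sum of the squares of Li's reliability gaps, but we do not find the exact constant for their plain sum. Bound (3) needs independent scores, whereas Li's class allows mixing. Theorem 1 and bound (4) need no such assumption. The converse ranges over all continuous laws, and the densities it uses have no bounds uniform in the number of breaks. The remainder is smaller than the leading term only by a factor of order $\log\log n/\log n$, so the ratios in Section 4 describe long cells. We report no experiments.

**Broader impacts.** Our guarantees are sums over time. They allow a run of badly covering intervals after an unexpected break, and Theorem 3 shows that this cost cannot be avoided. Algorithm 1 can also issue an empty or infinite interval, which a user who acts on single intervals must plan for.

## 7 Conclusion

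The squared coverage error of online conformal prediction under breaks has two parts. Learning the laws costs $\alpha(1-\alpha)$ per unit of log cell length. Locating the breaks costs $\kappa$ per nat, and an announcement reduces only this second part. The exact price for the absolute gap, and for dependent scores, remains to be found.

## A Full proofs

Besides Doob's inequality and Wald's identity, we use four published results.

- **Kearns–Saul inequality** (Kearns and Saul, 1998; proved in Berend and Kontorovich, 2013). For all real $\lambda$, $\alpha e^{\lambda(1-\alpha)}+(1-\alpha)e^{-\lambda\alpha}\le e^{\kappa\lambda^2/4}$.
- **Massart's inequality** (Massart, 1990). Let $Z_m(z)$ be the empirical distribution function of $m$ independent uniforms, less $z$. Then $\mathbb P(\sup_z|Z_m(z)|>r)\le2e^{-2mr^2}$.
- **Van Trees inequality** (Gill and Levit, 1995). Let a parameter $v$ have a smooth prior density on an interval, vanishing at the ends, with Fisher information $I_0$. If the data come from a smooth family with Fisher information at most $I$, every estimator has $\mathbb E(\hat v-v)^2\ge1/(I+I_0)$.
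- **Le Cam's inequality** (Tsybakov, 2009, Lemma 2.3). Densities $p$ and $p'$ at total variation distance $d$ satisfy $\int\sqrt{pp'}\le\sqrt{1-d^2}$.

### A.1 Proof of Theorem 1

Apply the Kearns–Saul inequality to each expert with $\lambda=2y_{t,i}(q)/\kappa$. For every $q$ this gives

$$
\alpha V(q,1-\alpha)+(1-\alpha)V(q,-\alpha)\le\sum_iW_i .
$$

The smaller of the two values of $V(q,\cdot)$ is thus at most the current total weight.

The new total weight is $V(\hat q_t,e_t)$, and it always equals that smaller value. At a zero of $D$ the two values agree. Otherwise the continuous function $D$ has one sign. If $D>0$, the threshold $+\infty$ forces $e_t=-\alpha$. If $D<0$, the threshold $-\infty$ forces $e_t=1-\alpha$.

So the total weight never exceeds one, and neither does any $W_i$. Taking logarithms gives (1). The claim $y=y_{t,i}(\hat q_t)$ is determined by the past, so the conditional mean of the gain is $2yx_t-y^2=x_t^2-(y-x_t)^2$. Taking expectations in (1) gives (2). $\square$

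### A.2 Proof of Theorem 2

Fix $\pi$ with $K$ cells, and write $\Lambda=\Lambda_K$ and $L=L(\pi)$. Since $w_0(\pi)\ge2^{-K}e^{-2L}$,

$$
\log\frac1{\tilde w(\pi)}\le\min\Bigl\{\log\frac1{w(\pi)},\,3K\Lambda\Bigr\}+\log4 .\tag{7}
$$

**The estimator's error.** Let the stream follow $\pi$, and take a forecast $t$ in cell $k$ after $m\ge1$ completed scores of that cell. Almost surely these scores are distinct, so $|\tilde F-\widehat F|\le1/m$. Almost surely also $\widehat F(q)-F_k(q)=Z_m(F_k(q))$ for all $q$, where $Z_m$ is built from the uniforms $F_k(s)$. The estimator's claim $y_t$ at $\hat q_t$ therefore satisfies

$$
|y_t-x_t|\le|Z_m(\theta-x_t)|+1/m .
$$

The threshold depends on the same scores, so we bound this uniformly. With $z$ ranging over $[0,1]$, let

$$
A_m=\sup_{|z-\theta|\le\Lambda^{-2}}|Z_m(z)|+\frac1m,\qquad B_m=\sup_z|Z_m(z)|+\frac1m .
$$

Then

$$
(y_t-x_t)^2\le A_m^2+\frac{x_t^2}{\Lambda}+B_m^2\,\mathbf 1\{B_m^2>\Lambda^{-5}\}.\tag{8}
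$$

Indeed, the first term suffices when $|x_t|\le\Lambda^{-2}$. Otherwise $x_t^2/\Lambda>\Lambda^{-5}$, and one of the other two terms is at least $B_m^2$.

**The local term.** We have $\mathbb EZ_m(\theta)^2=\sigma^2/m$. The increments of $Z_m$ over a distance $r$ on either side of $\theta$ have the law of the process $Z_m(r)$, up to sign and the side of continuity. The process $Z_m(r)/(1-r)$ is a martingale in $r$, so Doob's inequality gives

$$
\mathbb E\sup_{r\le\Lambda^{-2}}Z_m(r)^2\le\frac{8}{\Lambda^2m}.
$$

Minkowski's inequality then gives $\mathbb EA_m^2\le(\sigma^2+C/\Lambda)/m+Cm^{-3/2}$. Over all cells these terms sum to at most $\sigma^2L+CK$, because $L\le K\Lambda$.

**The global term.** Massart's inequality gives $\mathbb EB_m^2\le C/m$ and $\mathbb EB_m^4\le C/m^2$. The last term of (8) thus has mean at most $C\min\{1/m,\Lambda^5/m^2\}$. This sums to at most $C\log\Lambda$ in each cell.

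**The reliability bound.** Each cell's first forecast contributes at most one to the right side of (2). Combining (2) and (8),

$$
\Bigl(1-\frac1\Lambda\Bigr)\mathbb E\sum_tx_t^2\le U:=\sigma^2L+\kappa\log\frac1{\tilde w(\pi)}+C\varepsilon_K .
$$

By (7), $U\le CK\Lambda$. Since $\Lambda\ge2$, the risk is at most $U+2U/\Lambda\le U+CK$. With (7) this proves (3) and $R(\pi)\le CK\Lambda$.

**The frequency bound.** Now fix any score sequence. Inequality (1) holds for all auditors at once, so we may choose one after seeing the sequence. Let $X_k=\max_mmG_{k,m}^2$. If $X_k<2$, take $a=j=0$ in cell $k$, so the auditor claims zero and gains zero there.

Otherwise let $m$ attain the maximum, and let $g$ be the mean of the cell's first $m$ values of $e_t$. Then $n_k^{-1/2}\le|g|\le1$. Take the sign of $g$ and

$$
j=\lfloor X_k\rfloor-1,\qquad a=\lceil(j+1)\log(1/|g|)\rceil\le X_k\log n_k+1 .
$$

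Both integers are at most $T^2$, and the claim $y$ satisfies $|y-g|\le|g|/(j+1)$. Holding this claim for $m$ forecasts would gain

$$
m\bigl(g^2-(y-g)^2\bigr)\ge X_k-\frac{X_k}{\lfloor X_k\rfloor^2}\ge X_k-1\ge j .
$$

The auditor therefore reaches its target. In both cases it gains at least $X_k-2$ in cell $k$.

The cell's factor in the auditor's weight has negative logarithm at most $C\log(2+X_k)+C\log(2+\log n_k)$. Write $X=X(\pi)$. By (1) and the concavity of the logarithm,

$$
X\le\kappa\log\frac1{\tilde w(\pi)}+CK\log\Bigl(2+\frac XK\Bigr)+CK\log\Bigl(2+\frac LK\Bigr).
$$

The middle term is at most $X/2+C'K$ for a constant $C'$, so (7) gives $X\le CK\Lambda$. Putting this back into the middle term gives (4). $\square$

### A.3 Proof of Theorem 3

We first bound the average risk under an arbitrary distribution of calendars.

**Lemma 1.** *Fix a method and $K$, and write $\Lambda=\Lambda_K$. Every distribution $\mu$ over calendars with $K$ cells satisfies*

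$$
\mathbb E_\mu[R-\sigma^2L]\ge\kappa H(\mu)-C\varepsilon_K,\qquad \mathbb E_\mu\Bigl[Q+\frac{CR}{\Lambda^3}\Bigr]\ge\kappa H(\mu)-C\varepsilon_K .
$$

*Proof.* We have $L\le K\Lambda$ and $H(\mu)\le\log\binom{T-1}{K-1}\le K\Lambda$. The lemma is therefore trivial for bounded $\Lambda$, and we may assume that $\Lambda$ exceeds any constant depending on $\alpha$. Put $M=\lceil\Lambda^3\rceil$, so that $K\log M\le C\varepsilon_K$.

**Removing short cells.** Scan the dates of $\pi$ in order. Keep a date only if it lies at least $M$ after the last kept date, counting $0$ as kept. Call the result $\pi'$. Every cell of $\pi'$ except possibly the last has length at least $M$. The two calendars compare as follows.

- A stream that follows $\pi'$ also follows $\pi$, so $R(\pi)\ge R(\pi')$.
- An initial segment of a cell of $\pi'$ is a union of initial segments of cells of $\pi$. The Cauchy–Schwarz inequality gives $X(\pi)\ge X(\pi')$, and so $Q(\pi)\ge Q(\pi')$.
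- Among the cells merged into one cell of $\pi'$, all but the last are shorter than $M$. So $L(\pi)\le L(\pi')+K\log M$.
- Given $\pi'$, the deleted dates form a subset of known size below $K$ among at most $KM$ known positions. So $H(\pi)\le H(\pi')+K\log(eM)$.

It thus suffices to prove the lemma for the law of $\pi'$, which we now call $\mu$. Its calendars have at most $K$ cells. The bounds $L\le K\Lambda$ and $H(\mu)\le K\Lambda$ still hold, the first because $k\Lambda_k$ increases in $k\le T$.

**The construction.** For $u\in(0,1)$, let $\Phi_u$ be the distribution function on $[0,1]$ with density $u/\theta$ below $\theta$ and $(1-u)/\alpha$ above it. That is,

$$
\Phi_u(z)=z+(u-\theta)\phi(z),\qquad \phi(z)=\min\{z/\theta,\,(1-z)/\alpha\}.
$$

Fix $u=\alpha$ if $\alpha\ne1/2$, and $u=1/2+\Lambda^{-1/2}$ if $\alpha=1/2$. In the first case $(u-\theta)^2/\mathrm{kl}(u,\theta)=\kappa$ exactly. In the second, a Taylor expansion gives $\kappa-O(1/\Lambda)$.

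For $|v-\theta|\le1/M$, let $\Psi_v=\Phi_v\circ\Phi_u$, with density $\psi_v$, and put

$$
\delta_v=\theta-\Psi_v(\theta),\qquad d_v=\int_0^1\psi_v\log\psi_v .
$$

The density $\psi_v$ is that of $\Phi_u$ times $1+O(1/M)$, and it lies in $[1/C,C]$. Hence $\delta_v=\theta-u+O(1/M)$ and $d_v=\mathrm{kl}(u,\theta)+O(1/M)$. For large $\Lambda$ it follows that

$$
\delta_v^2\ge\frac1{2\Lambda},\qquad\frac{\delta_v^2}{d_v}\ge\kappa-\frac C\Lambda .\tag{9}
$$

Draw the calendar from $\mu$. Independently draw $v_1,v_2,\dots$ so that the variables $M(v_k-\theta)$ are independent with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. The prior of $v_k$ has Fisher information $10M^2$. Let $F_0$ be uniform on $[0,1]$, and give cell $k$ the continuous law

$$
F_k=\Psi_{v_k}\circ F_{k-1}.
$$

The factor $\Phi_u$ makes each break costly to detect, and the factor $\Phi_{v_k}$ makes the new quantile costly to learn.

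In this experiment we keep the notation $x_t=\theta-F_k(\hat q_t)$ for $t$ in cell $k$. Let $\bar R$ and $\bar Q$ be the overall means of $\sum_tx_t^2$ and $X(\pi)$. Then $\bar R\le\mathbb E_\mu R$ and $\bar Q\le\mathbb E_\mu Q$. Call the first $M$ forecasts of a cell *early* and the others *late*.

**The late forecasts.** Take the $m$th forecast of cell $k$. Condition on the calendar, the seed, $v_1,\dots,v_{k-1}$ and the scores of earlier cells. This leaves the prior of $v=v_k$ unchanged and fixes the increasing bijection $\Phi_u\circ F_{k-1}$ of $[0,1]$. That map turns the cell's scores into independent draws from $\Phi_v$, each with Fisher information $1/(v(1-v))\le1/(\sigma^2-1/M)$. It turns the threshold into a point $z$ with $|x_t|=|\Phi_v(z)-\theta|$.

The $\theta$-quantiles of the laws $\Phi_v$ with $|v-\theta|\le1/M$ fill an interval. Projecting $z$ onto this interval can only lower $|\Phi_v(z)-\theta|$. After the projection, $\Phi_{\hat v}(z)=\theta$ for an estimator $\hat v$ with $|\hat v-\theta|\le1/M$. So $|z-\theta|\le1/M$, and

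$$
|\Phi_v(z)-\theta|=\phi(z)\,|v-\hat v|\ge(1-C/M)\,|v-\hat v| .
$$

By the van Trees inequality, the conditional mean of $x_t^2$ is at least $(\sigma^2-C/M)/(m+3M^2)$. Also $\sum_{M<m\le n}(m+3M^2)^{-1}\ge\log n-\log(5M^2)$ for every $n\ge1$. Summing over cells and using $L\le K\Lambda$,

$$
\mathbb E\sum_{t\text{ late}}x_t^2\ge\sigma^2\,\mathbb E_\mu L-CK\log M .\tag{10}
$$

**Histories.** A history $h=(\tau_1,\dots,\tau_{k-1})$ is a possibly empty list of initial dates. Let $\mu(h)$ be the probability that the calendar's dates begin with $h$, and consider only histories with $\mu(h)>0$. Given $h$, let $f_h(\tau)$ be the probability that cell $k$ ends at $\tau\le T$, and let $\bar f_h(t)=\sum_{\tau\ge t}f_h(\tau)$. The sum $\sum_h\mu(h)$ is the mean number of cells, so it is at most $K$. The chain rule gives

$$
H(\mu)=\sum_h\mu(h)\sum_\tau f_h(\tau)\log\frac1{f_h(\tau)} .\tag{11}
$$

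Let $\mathbb E_h$ denote expectation when the breaks are those of $h$ and no other break comes. Let $\mathbb E_{h,\tau}$ denote expectation when one more comes at $\tau$. Both average over all the $v_j$ and the seed. Given $h$, write $\xi_t=F_k(\hat q_t)-\theta$. Forecast $t$ lies in cell $k$ exactly when $\tau_{k-1}<t\le\tau_k$, so

$$
\bar R=\sum_h\mu(h)\sum_{t>\tau_{k-1}}\bar f_h(t)\,\mathbb E_h\xi_t^2 .\tag{12}
$$

**The time to detect a break.** For $f_h(\tau)>0$, put

$$
b=b(h,\tau)=\min\Bigl\{2\Lambda,\ \log\frac{\bar f_h(\tau+M)}{f_h(\tau)}\Bigr\}-3\log M .
$$

Consider a pair $(h,\tau)$ with $b>0$. Then $\tau+M\le T$, so $\tau$ is a date and the cell after it has at least $M$ forecasts. Write $v=v_{k+1}$. The log likelihood ratio of the break against no break, after $m$ further scores, is

$$
\ell_m=\sum_{j=1}^m\log\psi_v\bigl(F_k(s_{\tau+j})\bigr).
$$

Let $\nu$ be the first $m$ with $\ell_m>b$, where we continue the draws from $F_{k+1}$ indefinitely, and let $\nu'=\min\{\nu,M\}$.

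Condition on the $v_j$. Under the break, the steps of $\ell_m$ are independent, identically distributed and bounded, with mean $d_v>0$. Wald's identity gives $\mathbb E\nu\ge b/d_v$. The total variation distance between $\Psi_v$ and the uniform law is at least $|\delta_v|$. Le Cam's inequality therefore gives

$$
\rho:=\mathbb Ee^{-\ell_1/2}=\int\sqrt{\psi_v}\le1-\delta_v^2/2 .
$$

By Markov's inequality, $\mathbb P(\nu>m)\le\mathbb P(\ell_m\le b)\le e^{b/2}\rho^m$. By (9), $e^{b/2}\rho^M\le\exp\{\Lambda-M/(4\Lambda)\}\le1$. Summing over $m\ge M$ gives $\mathbb E(\nu-\nu')\le2/\delta_v^2$. With (9) and $b\le2\Lambda$ we obtain

$$
\mathbb E_{h,\tau}[\delta_v^2\,\nu']\ge(\kappa-C/\Lambda)\,b-2\ge\kappa b-C .\tag{13}
$$

**The early forecasts.** Define

$$
\Gamma=\sum_h\mu(h)\sum_{\tau:\,b>0}f_h(\tau)\ \mathbb E_{h,\tau}\sum_{m=1}^{\nu'}\bigl(2\delta_vx_{\tau+m}-\delta_v^2\bigr).
$$

We claim that

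$$
\mathbb E\sum_{t\text{ early}}x_t^2\ge\Gamma\qquad\text{and}\qquad\bar Q\ge\Gamma .\tag{14}
$$

The first bound follows from $x^2\ge2\delta x-\delta^2$. The same inequality, applied to the mean of the $e_t$, gives $\nu'G_{k+1,\nu'}^2\ge\sum_{m\le\nu'}(2\delta_ve_{\tau+m}-\delta_v^2)$. The event $\{\nu'\ge m\}$ is determined by the $v_j$ and the scores before $\tau+m$. So $e_{\tau+m}$ may be replaced by $x_{\tau+m}$ under the expectation, which proves the second bound.

For $t=\tau+m$ with $m\le M$ we have $x_t=\theta-\Psi_v(\theta+\xi_t)$, so $|x_t-\delta_v|\le C|\xi_t|$. Hence

$$
2\delta_vx_t-\delta_v^2\ge\delta_v^2-C|\xi_t|\ge\delta_v^2-\frac1M-CM\xi_t^2 .\tag{15}
$$

The last term measures how far the method has left the old quantile. We charge it to the calendars on which the break has not come. On $\{\nu'\ge m\}$ we have $\ell_{m-1}\le b$, so a change of measure gives

$$
f_h(\tau)\,\mathbb E_{h,\tau}\bigl[\xi_t^2\mathbf 1\{\nu'\ge m\}\bigr]\le f_h(\tau)\,e^b\,\mathbb E_h\xi_t^2\le M^{-3}\,\bar f_h(t)\,\mathbb E_h\xi_t^2 .
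$$

The second step uses the definition of $b$ and $t\le\tau+M$. Each pair $(h,t)$ arises from at most $M$ dates $\tau$. By (12), the last term of (15) therefore lowers $\Gamma$ by at most $C\bar R/M$ in total. With (13),

$$
\Gamma\ge\kappa\sum_h\mu(h)\sum_\tau f_h(\tau)\,b(h,\tau)_+-CK-\frac{C\bar R}{M}.\tag{16}
$$

**The entropy.** Put $S=\log(1/f_h(\tau))$ and $Y=\max\{f_h(\tau),\bar f_h(\tau+M)\}$. The positive part of the logarithm in $b$ equals $S-\log(1/Y)$, so

$$
b_+\ge S-(S-2\Lambda)_+-\log(1/Y)-3\log M .\tag{17}
$$

To bound $\log(1/Y)$, fix $h$ and draw $\tau$ from $f_h$. For $y>0$, let $\tau^*$ be the smallest $\tau>\tau_{k-1}$ with $\bar f_h(\tau+M)\le y$. The event $Y\le y$ requires $\tau\ge\tau^*$ and $f_h(\tau)\le y$. Values $\tau\ge\tau^*+M$ have total probability at most $y$, and each of the $M$ other values contributes at most $y$. Thus $\mathbb P(Y\le y)\le(M+1)y$, and $\mathbb E\log(1/Y)\le\log(M+1)+1$.

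Next write $n=\tau-\tau_{k-1}$. Since $(\log z)_+\le z$,

$$
(S-2\Lambda)_+\le(S-2\log n)_++2(\log n-\Lambda)_+\le\frac1{n^2f_h(\tau)}+2ne^{-\Lambda}.
$$

The first term has mean at most $2$ under $f_h$. The second sums to $2Te^{-\Lambda}\le K$ over the cells of any calendar. Inserting these bounds and (11) in (16) and (17),

$$
\Gamma\ge\kappa H(\mu)-CK\log M-C\bar R/M .\tag{18}
$$

**The two bounds.** Inequalities (14) and (18) give the second claim of the lemma, since $M\ge\Lambda^3$. Adding the late forecasts through (10) gives

$$
(1+C/M)\,\bar R\ge\sigma^2\,\mathbb E_\mu L+\kappa H(\mu)-CK\log M .
$$

The right side is at most $CK\Lambda$, so dividing by $1+C/M$ lowers it by at most $CK$. This gives the first claim. $\square$

**From averages to every calendar.** On the calendars with $K$ cells, define a distribution by

$$
\mu_K(\pi)=N_K^{-1}\exp\{-(R(\pi)-\sigma^2L(\pi))/\kappa\},
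$$

where $N_K$ normalizes. For each such $\pi$,

$$
R(\pi)-\sigma^2L(\pi)=\kappa\log\frac1{\mu_K(\pi)}-\kappa\log N_K .
$$

Averaging under $\mu_K$ and applying Lemma 1 gives $\kappa\log N_K\le C\varepsilon_K$. Let $w$ be any distribution with $w\ge2^{-K}\mu_K$ for every $K$. Then $\log(1/\mu_K(\pi))\ge\log(1/w(\pi))-K\log2$, and (5) follows. The same argument with $Q+CR/\Lambda_K^3$ in place of $R-\sigma^2L$ gives (6). $\square$

### A.4 Proofs of the corollaries and Table 1

**Corollary 1.** For the upper bound, run Algorithm 1 with $w$ equal to the conditional law of $\pi$ given $A$, and average (3). For the lower bound, apply (5) to the method chosen at each value of $A$. By Gibbs' inequality, the mean of $\log(1/w(\pi))$ is then at least $H(\pi\mid A)$. Comparing with a constant announcement gives the mutual information.

**Corollary 2.** Let $N=\sum_{\pi\in\mathcal S}e^{\sigma^2L(\pi)/\kappa}$, and let $w^*(\pi)=e^{\sigma^2L(\pi)/\kappa}/N$ on $\mathcal S$. Then $\sigma^2L(\pi)+\kappa\log(1/w^*(\pi))=\kappa\log N$ on $\mathcal S$, so (3) gives the upper bound. Every distribution $w$ has $w(\pi)\le w^*(\pi)$ at some $\pi\in\mathcal S$, and (5) at that calendar gives the lower bound. For the statements about $Q$, use (4) and (6) in the same way. Algorithm 1 is reliable by Theorem 2.

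**Table 1.** In the first two rows every calendar has $L=K\log n+O(K)$, and the sets have $1$ and $d^{K-1}$ members. In the third row every calendar has $L\le K\log n$, and

$$
\log|\mathcal S|=\log\binom{J-1}{K-1}\le(K-1)\log(J/K)+CK .
$$

This gives the upper bound. For the lower bound, let $g=\lfloor J/K\rfloor$, and take the $k$th date to be $T/J$ times any of the $\lceil g/2\rceil$ integers starting at $kg$. This yields at least $(J/4K)^{K-1}$ calendars, and all their cells have length at least $n/4$. The last row is the case $J=T$. $\square$
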